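# Active Classification under Misspecification Needs Many Queries in Every Efficient Query Language

Claude

*Autonomous unpublished manuscript*

## Abstract

In pool-based active learning with enriched queries, a learner labels a pool of examples by asking yes/no questions about their hidden labels. For halfspaces in $\mathbb R^d$, $\mathrm{poly}(d,\log(1/\epsilon))$ simple questions suffice when the labels are clean or have Massart noise. Kontonis, Ma and Tzamos showed that their threshold statistical queries cannot do the same under adversarial noise, and asked for a more robust query language.

We show that, under complexity assumptions, no efficiently answerable language works. We allow every query computed by a polynomial-size circuit, unlimited computation for the learner, and an arbitrary labeling as output. Error $\mathrm{opt}+\epsilon$ still cannot be reached with $\mathrm{poly}(d,\log(1/\epsilon))$ queries, unless unsatisfiability has nondeterministic circuits of subexponential size. If noisy parity is hard for nondeterministic circuits, then $d^{1-o(1)}/\epsilon^2$ queries are needed, so asking for the labels of random examples is nearly optimal.

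For general classes we need no assumption. For every query language with short descriptions, there is a small class on which random classification noise alone removes almost all of its advantage over random labels.

## 1 Introduction

Active learning tries to reduce the cost of annotation by letting the learner choose what to ask. In the pool-based model, the learner sees $n$ unlabeled examples and must predict their labels after a short conversation with a labeler. If it may only request individual labels, choice is of little help: even halfplanes need $\Omega(1/\epsilon)$ labels on some pools [Das04].

**Active Learning with Enriched Queries** Richer questions can give exponential savings [BH12, KLMZ17, BCL+22, KMT24a]. On clean data, it is enough to ask whether a region contains an example with a given label. Such questions lose their power under random noise [BH12]. Kontonis, Ma and Tzamos [KMT24b] therefore introduced *threshold statistical queries* (TSQ), which compare a weighted sum of the labels with a threshold. They learn halfspaces under Massart noise of rate $\eta$ to error $\eta+\epsilon$ with $\tilde O(d^3\log^3(1/\epsilon))$ TSQs.

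For adversarial noise, they show that $\tilde O(d\log(1/\epsilon))$ TSQs give error $O(\mathrm{opt})+\epsilon$, with an exponential-time learner. Error $\mathrm{opt}+\epsilon$ requires $\tilde\Omega(1/\epsilon)$ TSQs, even for singletons. They leave open the design of a more robust language.

Their lower bound leaves much room for one. A labeler can find the best singleton in nearly linear time and reveal it in $O(\log n)$ answers. More generally, any VC class is learnable with few queries if the labeler is willing to minimize the empirical error by brute force. The purpose of a query language is to spare the labeler that work. This leads to the following question:

*Is there any query language that the labeler can answer efficiently and that allows agnostic learning of halfspaces with few queries?*

### 1.1 Learning Model And Our Contribution

We treat all efficiently answerable languages at once.

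**Definition 1.1** (Learning with Queries of Bounded Size)**.** *The learner knows a multiset $S=(x_1,\dots,x_n)$, and the labeler knows its labels $f\in\{\pm1\}^n$. A query is a function $q:\{\pm1\}^n\to\{0,1\}$, and its answer is $q(f)$. Its size is the size of the smallest Boolean circuit that computes it. The learner asks queries adaptively and outputs any $\hat f\in\{\pm1\}^n$. Let $\mathrm{err}(\hat f)$ be the fraction of coordinates where $\hat f$ and $f$ differ, and let $\mathrm{opt}=\min_{h\in\mathcal H}\mathrm{err}(h)$. The learner agnostically learns $\mathcal H$ if, for every $f$, it achieves $\mathrm{err}(\hat f)\le\mathrm{opt}+\epsilon$ with probability at least $2/3$.*

The learner has unlimited time, and it may wire anything it has computed into its next query. Label queries, region queries and TSQs all have size $\mathrm{poly}(n)$. For TSQs this holds because threshold functions have integer weights of $O(n\log n)$ bits [MTT61]. A query that returns an example amounts to $O(\log n)$ binary queries. Comparison queries [KLMZ17] use information other than the labels and are outside the model. Throughout, a halfspace is a function $\mathrm{sign}(w\cdot x)$.

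A lower bound for halfspaces on Boolean pools needs an assumption. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, the labeler can compute an optimal halfspace and reveal its $\mathrm{poly}(d)$ bits. Our first result uses a worst-case assumption.

**Assumption 1.2** (Nonuniform Nondeterministic ETH)**.** *The unsatisfiable 3-CNFs with $\ell$ clauses cannot be recognized by nondeterministic circuits of size $2^{o(\ell)}$.*

**Theorem 1.3.** *There is an absolute constant $a$ such that the following holds under Assumption 1.2. For no constant $C$ can halfspaces be agnostically learned, for all $d$, all $\epsilon\le1/10$ and all pools in $\{0,1\}^d$, with*
$$d^C\cdot(1/\epsilon)^{1/(\log\log(1/\epsilon))^a}$$
*queries of size $(nd)^C$. In particular, $\mathrm{poly}(d,\log(1/\epsilon))$ queries of polynomial size do not suffice.*

This answers the question in the negative, but the bound falls short of a power of $1/\epsilon$. Our second result finds the right exponents. It uses an average-case assumption, which says that one cannot certify that a random word is far from a linear code of low rate. Random linear codes are the natural candidates.

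**Assumption 1.4** (Nondeterministic Hardness of Noisy Parity)**.** *For every $\kappa>0$ there are binary linear codes $\mathcal C_L$, of length $L$ and dimension at most $L^\kappa$, with the following property. For every constant $c$ and all large $L$, no nondeterministic circuit of size $L^c$ accepts at least half of all words while rejecting every word within distance $L/4$ of $\mathcal C_L$.*

**Theorem 1.5.** *Under Assumption 1.4, fix any $\delta\in(0,1)$ and $C\ge1$. For all large $d$ and all $\epsilon\in[d^{-C},1/4]$, there is a pool of $n\le\mathrm{poly}(d)$ points in $\{0,1\}^d$ on which agnostically learning halfspaces with queries of size $(nd)^C$ takes more than $d^{1-\delta}/\epsilon^2$ queries.*

The labels of $O(d/\epsilon^2)$ random examples suffice by uniform convergence. So in the worst case no efficient language gains more than a factor $d^{o(1)}$ over passive learning.

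Our last result is unconditional. It shows that the positive result of [KMT24b] cannot be extended from halfspaces to all VC classes, even with a richer language and milder noise. Under *random classification noise* (RCN) of rate $\eta$, the labeling $f$ is obtained from some $h^*\in\mathcal H$ by flipping each label independently with probability $\eta$. The goal is error $\eta+\epsilon$, with probability $2/3$ over the noise and the learner's coins.

**Theorem 1.6.** *Let $\eta\in(0,1/2)$, $0<\epsilon\le(1-2\eta)/4$ and $b\ge n\ge\epsilon^{-4}$. For every set $\mathcal Q$ of at most $2^b$ queries on a pool of $n$ distinct points, there is a class $\mathcal H$ of $O(bn)$ hypotheses such that learning $\mathcal H$ under RCN of rate $\eta$ takes more than*
$$\frac{\eta^2}{32(1-2\eta)\epsilon}-1$$
*queries from $\mathcal Q$.*

For $\eta=\Omega(1)$, this is within a factor $O(\log|\mathcal H|)$ of the number of random labels that suffice [MN06]. For example, take $n=\lceil\epsilon^{-4}\rceil$ and $b=n^{\log n}$, which covers all queries of polynomial size. The class then has VC dimension $O(\log^2(1/\epsilon))$. Without noise, halving [Lit88] learns it from $\mathrm{polylog}(1/\epsilon)$ region queries. With one percent of random noise, it needs $\Omega(1/\epsilon)$ queries.

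### 1.2 Related Works

**Lower Bounds for Enriched Queries** Earlier bounds concern particular kinds of queries. These include class-conditional queries [BH12], region families of small VC dimension [KMT24a], and TSQs [KMT24b]. The TSQ bound is a reduction from two-party learning [KLMY19], so it applies only to queries with cheap communication protocols.

**Hardness of Agnostic Learning** Improper agnostic learning of halfspaces is computationally hard under average-case and lattice assumptions [Dan16, Tie23], and there are barriers to deriving this from NP-hardness [ABX08]. Such results do not bound the number of queries. Indeed, error $O(\mathrm{opt})+\epsilon$ is computationally hard [Dan16] but needs few TSQs. Hirahara [Hir22] proved NP-hardness of learning short programs by attaching random keys to variables and showing that a short program knows few keys. We borrow this idea. His examples contain encryptions under the keys, whereas our pool is fixed in advance. The link between halfspaces and noisy parity goes back to [KKMS08].

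**Instance Compression** An efficient party talking to an unbounded one is the setting of instance compression [HN10, FS11] and of oracle communication protocols [DvM14]. Drucker [Dru15] handled one-way compression with two-sided error, using information theory and the minimax theorem. Our composition step follows his argument in the form given by Dell [Del16]. Their proofs sample the compressed message efficiently. We cannot do this, because the conversation depends on an unbounded learner.

**Hardness against Nondeterminism** Nondeterministic versions of the exponential time hypotheses were studied in [CGI+16]. Williams [Wil16] gave Merlin–Arthur refutations of length about $2^{s/2}$ for formulas on $s$ variables, which is consistent with Assumption 1.2. Assumption 1.4 is of the "demi-bit" type introduced by Rudich [Rud97]. Similar assumptions on noisy parity, with other parameters, appear in [CL24, RWZ25].

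## 2 From Few Queries to Short Certificates

In this section we present the tool behind all three theorems. Logarithms are in base 2, information is measured in nats, and $\mathrm{TV}$ denotes total variation distance. Once the pool and $\epsilon$ are fixed, a learner is a distribution over decision trees, with queries at the nodes and outputs at the leaves.

**Definition 2.1** (Experiment)**.** *An experiment of size $T$ on $L$-bit inputs consists of:*

- *a circuit of size at most $T$ that maps an input $z$ and uniformly random bits to a labeling;*
- *a decision tree of depth at most $T$, whose queries have size at most $T$;*
- *an arbitrary reference distribution $Q$ on the leaves.*

*Let $P_z$ be the law of the leaf reached on input $z$, and let $\mathrm{dist}(z)=\mathrm{TV}(P_z,Q)$. For a finite mixture of experiments, $\mathrm{dist}(z)$ denotes the mean of this quantity.*

The tree may be exponentially large, so a small circuit cannot in general run it. Closeness to $Q$ can nevertheless be certified.

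**Lemma 2.2.** *For every mixture of experiments of size $T$ and every $\zeta\in(0,1/2]$, some nondeterministic circuit of size $\mathrm{poly}(L,T,1/\zeta)$ accepts every $z$ with $\mathrm{dist}(z)\le\zeta$ and rejects every $z$ with $\mathrm{dist}(z)\ge2\zeta$.*

The proof, in Appendix A, rests on one identity. Draw an experiment from the mixture, a leaf $\tau\sim Q$, and a uniform number $p\in(0,Q(\tau)]$. Then for every $z$,
$$\Pr[P_z(\tau)\ge p]=\mathbf E\sum_\tau\min\{P_z(\tau),Q(\tau)\}=1-\mathrm{dist}(z).\tag{1}$$
The event on the left involves a single path of the tree, and a path has a short description. It is also a *lower* bound on a probability, and such bounds have short certificates.

## 3 Agnostic Learning under a Worst-Case Assumption

In this section we outline the proof of Theorem 1.3. The full proofs are in Appendix B. We encode a formula in the labels of a fixed pool. If the formula is satisfiable, some halfspace predicts the labels slightly better than chance. If it is not, no labeling with a short description does as well.

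### 3.1 Cliques versus Locally Sparse Graphs

Call a 3-CNF on $s$ variables *$\gamma$-far* if every assignment falsifies at least $\gamma s$ clauses, no two of which share a variable.

**Theorem 3.1** (Nearly Linear PCPs [Din07, PY91])**.** *There are constants $c_0\ge1$ and $\gamma\in(0,1)$, and a polynomial-time map from 3-CNFs with $\ell$ clauses to 3-CNFs on exactly $s=s(\ell)$ variables, where $\ell\le s=O(\ell\log^{c_0}\ell)$. It maps satisfiable formulas to satisfiable ones, and unsatisfiable formulas to $\gamma$-far ones.*

The usual statement gives a constant gap, with each variable in $O(1)$ clauses. Disjoint copies and unused variables equalize the sizes, and the disjoint clauses can then be picked greedily.

Call a graph *$(M,\Delta)$-sparse* if every nonempty set of at most $M$ vertices contains a vertex with fewer than $\Delta$ neighbors in the set. Removing such vertices one at a time shows that any $j\le M$ vertices span at most $j\Delta^{k-1}$ cliques of size $k$. Disjoint unions of $(M,\Delta)$-sparse graphs are $(M,\Delta)$-sparse.

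**Lemma 3.2.** *Fix $\gamma\in(0,1)$. Let $s$ be large and let $\theta\in[s^{-1/7},1/2]$ be a power of $1/2$. There are integers $N=2^{\Theta(\theta s)}$, $M=2^{\Theta(\theta^6s)}\le N$ and $\Delta=O(\theta^{-5})$, and a randomized circuit of size $\mathrm{poly}(N)$ that maps a 3-CNF on $s$ variables to a graph on $N$ vertices, such that:*

1. *If the formula is satisfiable, the graph has an $M$-clique with probability at least $0.99$.*
2. *If the formula is $\gamma$-far, the graph is $(M,\Delta)$-sparse with probability at least $1-2^{-s}$.*

The graph is a variant of Manurangsi's graph of partial assignments [Man17], subsampled as in [CCK+17]. Those works bound the number of bicliques, which is too weak for us, so we add a second counting step. Gaps of similar strength were obtained from a planted clique hypothesis in [MRS21].

### 3.2 From Graphs to Labels

We pass from parities to halfspaces with a standard identity.

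**Fact 3.3.** *For $w\in\{0,1\}^D$, the function $x\mapsto(-1)^{w\cdot x}$ on $\{0,1\}^D$ is a sum of at most $D+2$ halfspaces evaluated at $(x,1)$.*

Indeed, let $D'\in\{D,D+1\}$ be even. Induction on $j$ gives $(-1)^j=\sum_{i=0}^{D'}(-1)^i\,\mathrm{sign}(j-i+\frac12)$ for $0\le j\le D$.

**Lemma 3.4.** *Let $2\le k\le K\le V$, and put*
$$\lambda=\lceil(3k+3)\log V\rceil,\qquad R=\binom Vk,\qquad d=K\lambda+1,\qquad n=R\,2^{k\lambda}.$$
*There is a pool of $n$ points in $\{0,1\}^d$, depending only on $k,K,V$, and a randomized circuit of size $\mathrm{poly}(n)$ that maps a graph $G$ on $V$ vertices to a labeling $f$. Writing $\mathrm{cor}(g)=R(1-2\,\mathrm{err}(g))$, they satisfy:*

1. *If $G$ has a $K$-clique, then with probability at least $0.99$ some halfspace $h$ has $\mathrm{cor}(h)\ge\Gamma:=(\binom Kk-1)/(d+1)$.*
2. *If $G$ is $(j,\Delta)$-sparse and $j\le V$, then every fixed $g\in\{\pm1\}^n$ has $\Pr[\mathrm{cor}(g)>j\Delta^{k-1}+2]\le2^{1-j}$.*

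Each vertex receives a random key. Each $k$-clique receives a cell of examples, labeled by the Hadamard encoding of its keys. A halfspace in about $K$ dimensions can store the keys of a $K$-clique, and so it profits from about $K^k$ cells. A learner that receives $m$ answers knows about $m$ keys. In a sparse graph these cover only $m\Delta^{k-1}$ cells, which is far fewer when $m=K^{C+1}$ and $k$ is a large constant.

One formula is not enough, since the labeler might send it to the learner. We therefore use the disjoint union of the graphs of more than $m$ formulas. The conversation barely depends on whether a typical unsatisfiable formula is present, but it must depend on the presence of a satisfiable one. Lemma 2.2 turns this difference into a certificate of unsatisfiability.

## 4 Random Labels Are Nearly Optimal

In this section we outline the proof of Theorem 1.5, which appears in Appendix C. We use the following strong data processing inequality, of a type that goes back to [AG76].

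**Lemma 4.1.** *Let $z\in\{\pm1\}^L$ have independent coordinates, each equal to $+1$ with probability $\alpha\in(0,1/2]$. Obtain $y$ by flipping each coordinate independently with probability $\eta\in(0,1/2)$. Put $\beta=1-2\eta$ and $q=\eta+\alpha\beta$. If a finite random variable $\tau$ is independent of $z$ given $y$, then*
$$\mathbf E_z\,\mathrm{TV}(P_{\tau\mid z},P_\tau)\le\frac\beta q\sqrt{\alpha\,I(y;\tau)}.$$

Given a word $z$, we add noise until each label has correlation only $\beta\approx\epsilon$ with $z$. If $z$ is uniformly random, Lemma 4.1 says that $o(1/\beta^2)$ answers are almost independent of $z$. If $z$ is close to a codeword, some halfspace correlates with the labels. The learner's output must then correlate with $z$, so the answers do depend on $z$. By Lemma 2.2, a learner that asks few queries yields certificates that random words are far from the code. Using many blocks of small dimension supplies the factor $d^{1-\delta}$.

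Theorem 1.6 follows by the same reasoning, with a random class in place of the code. Its proof is in Appendix D.

# Supplementary Material

We use Pinsker's inequality in the form $\mathrm{TV}^2\le\mathrm{KL}/2$. We also use that if $Y_1,\dots,Y_B$ are independent and $\tau$ is a random leaf of a fixed tree of depth $m$, then
$$\sum_iI(Y_i;\tau)\le H(\tau)\le m.\tag{2}$$

## A Omitted Proofs in Section 2

We need the set lower bound protocol of Goldwasser and Sipser. Amplifying it and fixing the verifier's coins gives the following standard form.

**Fact A.1** ([GS86])**.** *Let $F(z,\omega)$ be a circuit of size $T$, where $z$ has $L$ bits. Let $p\in(0,1]$ and $\kappa\in(0,1)$. Some nondeterministic circuit of size $\mathrm{poly}(L,T,1/\kappa)$ accepts every $z$ with $\Pr_\omega[F(z,\omega)=1]\ge p$ and rejects every $z$ with $\Pr_\omega[F(z,\omega)=1]<(1-\kappa)p$.*

*Proof of Lemma 2.2.* Let $\kappa=\zeta/4$. Draw a triple (experiment, $\tau$, $p$) as in (1). The same computation gives
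$$\Pr[P_z(\tau)\ge(1-\kappa)p]\le\frac{1-\mathrm{dist}(z)}{1-\kappa}\le1-\mathrm{dist}(z)+\frac\zeta3.\tag{3}$$
By Hoeffding's inequality and a union bound, we can fix $J=O(L/\zeta^2)$ triples such that, for every $z$, the frequencies of the events in (1) and (3) are within $\zeta/4$ of their probabilities.

For each triple, $P_z(\tau)$ is the acceptance probability of a circuit of size $O(T^2)$. This circuit generates the labeling and checks the answers along the path to $\tau$. Apply Fact A.1 to it with threshold $p$. Our circuit guesses witnesses for the $J$ resulting circuits, and accepts if at least a $1-5\zeta/4$ fraction are valid.

If $\mathrm{dist}(z)\le\zeta$, enough witnesses exist by (1). If $\mathrm{dist}(z)\ge2\zeta$, then by (3) the fraction of circuits that have a witness is at most $1-2\zeta+\zeta/3+\zeta/4<1-5\zeta/4$. □

## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.2

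*Proof of Lemma 3.2.* Set
$$\pi=(1-\theta)^s,\qquad\Lambda=\gamma\theta^3s/2,\qquad\rho=e^{-\Lambda/2},\qquad t=\lceil6s/\Lambda\rceil,$$
$$M=\lfloor\rho^{-1/(2t)}\rfloor,\qquad N=\lceil2M/\pi\rceil,\qquad\nu=\frac{\Lambda}{16\ln(N+1)},\qquad\Delta=\lceil8t/\nu\rceil.$$
Then $t=\Theta(\theta^{-3})$ and $\nu=\Theta(\theta^2)$, so $M,N,\Delta$ have the stated orders. Also $t\ge96$ and $\nu\le1/128$.

Call a set of literals *legal* if it contains no literal together with its negation, and it does not contain the negations of all the literals of any clause. For each vertex $v\in[N]$, form a set $X_v$ by including each of the $2s$ literals independently with probability $\theta$. Join distinct vertices $u,v$ when $X_u\cup X_v$ is legal.

**Satisfiable formulas.** Fix a satisfying assignment. The vertices whose sets contain only true literals form a clique. Their number is binomial with mean $N\pi\ge2M$, so it is at least $M$ with probability at least $1-e^{-M/4}$.

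**Far formulas.** Call a set $U$ of literals *small* if $|U|\le s$. Say that $U$ *traps* $v$ if $X_v$ is legal and $X_v\subseteq U$. We first show that for every fixed small $U$,
$$\Pr[U\text{ traps }v]\le\pi e^{-\Lambda}\le\rho/N.\tag{4}$$
The second inequality holds because $N\pi\le3M\le e^{\Lambda/2}$. For the first, suppose that $n_2$ variables have both literals in $U$ and $n_0$ have neither. Since $U$ is small, $n_2\le n_0$. We have $\Pr[X_v\subseteq U]=\pi(1-\theta)^{n_0-n_2}$, and given this event the literals of $U$ are still included independently with probability $\theta$.

- If $n_0\ge\gamma s/2$, use that a legal set contains no complementary pair. The probability of trapping is at most $\pi(1-\theta)^{n_0-n_2}(1-\theta^2)^{n_2}\le\pi(1-\theta^2)^{n_0}\le\pi e^{-\Lambda}$.
- Otherwise, choose an assignment whose true literals lie in $U$, except on those $n_0$ variables. It falsifies at least $\gamma s/2$ variable-disjoint clauses that avoid those variables. These give disjoint illegal subsets of $U$, each of size at most 3. The probability of trapping is at most $\pi(1-\theta^3)^{\gamma s/2}\le\pi e^{-\Lambda}$.

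This proves (4). For a set $I$ of $t$ vertices, let $U(I)$ be the set of literals whose negations are not in $\bigcup_{u\in I}X_u$. We define two events.

*Event $\mathcal E_1$: no small set traps $t$ vertices.* By (4), this fails with probability at most $4^s\rho^t\le4^se^{-3s}$.

*Event $\mathcal E_2$: for every integer $r\in[\Delta,M]$ and every set $Z$ of at most $\nu r$ vertices, fewer than $r/2$ vertices outside $Z$ are trapped by a small set $U(I)$ with $I\subseteq Z$.* Fix $r$ and $Z$, and condition on $(X_u)_{u\in Z}$. This determines at most $M^t$ sets $U(I)$. By (4), the vertices outside $Z$ are trapped by one of the small ones independently, each with probability at most $M^t\rho/N\le\rho^{1/2}/N$. So at least $r/2$ of them are trapped with probability at most $\rho^{r/4}$. There are at most $(N+1)^{\nu r}=\rho^{-r/8}$ choices of $Z$. Hence $\mathcal E_2$ fails with probability at most
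$$\sum_{r\ge\Delta}\rho^{r/8}\le2\rho^t\le2e^{-3s}.$$

Both events therefore hold with probability at least $1-2^{-s}$. We show that they imply sparsity.

Suppose that $v$ is adjacent to every vertex of a $t$-set $I$. The sets $X_u$ with $u\in I$ are legal, so their union traps $t$ vertices. By $\mathcal E_1$, the union has more than $s$ literals. Thus $U(I)$ is small, and by the definition of adjacency it traps $v$.

Now suppose that a nonempty set $A$ of $r\le M$ vertices induces minimum degree at least $\Delta$. Then $r>\Delta$. Put each vertex of $A$ into $Z$ independently with probability $\nu/4$. Call a vertex of $A$ *bad* if it lies in $Z$ or has fewer than $t$ neighbors in $Z$. Its expected number of neighbors in $Z$ is at least $2t$, so it is bad with probability at most $\nu/4+e^{-t/4}\le1/4$.

By Markov's inequality, $|Z|>\nu r$ has probability at most $1/4$, and more than $r/2$ vertices are bad with probability at most $1/2$. Choose $Z$ for which neither happens. Every vertex of $A$ that is not bad lies outside $Z$ and is trapped by a small $U(I)$ with $I\subseteq Z$. This contradicts $\mathcal E_2$. □

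### B.2 Proof of Lemma 3.4

*Proof of Lemma 3.4.* Identify $\mathbb F_2^\lambda$ with the field of order $2^\lambda$, and identify the vertices with distinct field elements. A string $w\in\mathbb F_2^{K\lambda}$ lists the coefficients of a polynomial $p_w$ of degree less than $K$ over this field. We write $\langle\cdot,\cdot\rangle$ for the inner product over $\mathbb F_2$.

**The pool.** There is one *cell* for each $k$-set $e=\{v_1<\dots<v_k\}$ of vertices. It has one example for each $u=(u_1,\dots,u_k)\in(\mathbb F_2^\lambda)^k$. The map $w\mapsto\sum_i\langle u_i,p_w(v_i)\rangle$ is $\mathbb F_2$-linear, so it equals $\langle x(e,u),w\rangle$ for some $x(e,u)\in\{0,1\}^{K\lambda}$. The example is $(x(e,u),1)$.

**The labels.** Draw independent uniform keys $r_v\in\mathbb F_2^\lambda$. If $e$ is a clique of $G$, set
$$f(e,u)=(-1)^{\sum_i\langle u_i,r_{v_i}\rangle}.$$
All other labels are independent uniform signs.

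We have $\mathrm{cor}(g)=\sum_e\mathbf E_u[g(e,u)f(e,u)]$. Let $g$ be independent of the labels in the non-clique cells. By Hoeffding's inequality, the total contribution of those cells exceeds $1$ with probability at most
$$\exp\big(-2^{k\lambda}/(2R)\big)\le e^{-V-5}.\tag{5}$$
The same bound holds for the probability that it is below $-1$.

**Part 1.** By interpolation, choose $w$ with $p_w(v)=r_v$ on the $K$-clique, and let $g(e,u)=(-1)^{\langle x(e,u),w\rangle}$. Each cell inside the $K$-clique contributes $1$. Every other clique cell contributes $0$ or $1$, because there $g$ and $f$ are both characters. Since $g$ depends only on the keys, (5) gives $\mathrm{cor}(g)\ge\binom Kk-1$ with probability at least $0.99$. By Fact 3.3, $g$ is a sum of at most $d+1$ halfspaces. One of them has correlation at least $\Gamma$.

**Part 2.** A clique cell $e$ contributes the Fourier coefficient of $g(e,\cdot)$ at the frequency $(r_{v_1},\dots,r_{v_k})$. Call a frequency *heavy* for a cell if its coefficient has magnitude at least $1/R$. By Parseval's identity, each cell has at most $R^2$ heavy frequencies.

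Let $W\subseteq\mathbb F_2^\lambda$ consist of all $k$ components of all heavy frequencies of all cells. This set depends only on $g$, and $|W|\le kR^3$. Call $v$ *exposed* if $r_v\in W$. Vertices are exposed independently, each with probability at most $kR^32^{-\lambda}\le1/(2V)$. Hence $j$ or more are exposed with probability at most $2^{-j}$.

Suppose that fewer than $j$ are exposed. By sparsity, at most $j\Delta^{k-1}$ clique cells have all their vertices exposed, and each contributes at most $1$. Every other clique cell contributes less than $1/R$, so these contribute at most $1$ in total. By (5), the remaining cells contribute at most $1$, except with probability at most $2^{-j}$. □

### B.3 Proof of Theorem 1.3

*Proof of Theorem 1.3.* Let $a=5c_0+6$, and suppose that a learner exists for some integer $C\ge1$. Let $\ell$ be large and let $s=s(\ell)$ be as in Theorem 3.1. We encode formulas with $\ell$ clauses by $O(\ell\log\ell)$ bits. Implicit constants may depend on $C$.

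**Parameters.** Let $\theta$ be a power of $1/2$ within a factor 2 of $(\log s)^{-c_0-1}$. Then $\theta s=o(\ell)$. Take $N,M,\Delta$ from Lemma 3.2 and set
$$k=C+3,\qquad K=\lfloor M^{1/k}\rfloor,\qquad m=K^{C+1},\qquad B=32(m+1),\qquad V=BN.$$
Use the pool of Lemma 3.4 and $\epsilon=1/(2R)$. Both $\log n$ and $\log(1/\epsilon)$ are $\Theta(\theta s)$, while $\log K=\Theta(\theta^6s)$. Therefore $d=K^{1+o(1)}$, $\Delta=K^{o(1)}$, and
$$\frac{\log(1/\epsilon)}{(\log\log(1/\epsilon))^a}=O\Big(\frac{\theta s}{\log^{5c_0+6}s}\Big)=o(\log K).$$
So the learner asks at most $K^{C+o(1)}\le m$ queries. Put $j=m+6\le M$. Then
$$j\Delta^{k-1}+2=K^{C+1+o(1)}<\Gamma-1,\tag{6}$$
because $\Gamma=K^{C+2-o(1)}$. Extend each of the learner's trees by a final query, which asks whether its output satisfies $\mathrm{cor}(\hat f)\ge\Gamma-1$. This query has size $\mathrm{poly}(n)$.

**Composition.** Given formulas $\phi_1,\dots,\phi_B$ and bits $c_1,\dots,c_B$, let $G$ be a disjoint union of $B$ independent graphs on $N$ vertices. If $c_i=1$, the $i$th graph is obtained from $\phi_i$ by Theorem 3.1 and Lemma 3.2. If $c_i=0$, it has no edges. Generate $f$ from $G$ and run the extended learner. We make two observations.

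(i) If some $\phi_i$ with $c_i=1$ is satisfiable, the final answer is yes with probability at least $0.99^2\cdot\frac23\ge0.6$. This follows from part 1 of Lemmas 3.2 and 3.4, since excess error $\epsilon$ lowers the correlation by $1$.

(ii) If every $\phi_i$ with $c_i=1$ is unsatisfiable, the final answer is yes with probability at most $0.1$. Indeed, $G$ is $(M,\Delta)$-sparse except with probability $B2^{-s}=o(1)$. Each tree has at most $2^m$ outputs. When $G$ is sparse, Lemma 3.4 and (6) show that one of them passes the final query with probability at most $2^{m+1-j}=1/32$.

**Experiments.** A *context* consists of an index $i$ and unsatisfiable formulas for all positions other than $i$. A context and an extended tree define an experiment whose input is a formula $z$. It sets $\phi_i=z$ and $c_i=1$, draws the other bits uniformly, and generates $f$. Its reference distribution is the law of the leaf when $c_i=0$ instead, which does not depend on $z$. The experiment has size $2^{O(\theta s)}$. Drawing the tree from the learner turns each context into a mixture of experiments.

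By (i) and (ii), every context has $\mathrm{dist}(z)\ge1/2$ for every satisfiable $z$.

Next, fix a tree and unsatisfiable formulas $\phi_1,\dots,\phi_B$, and let all the bits $c_i$ be uniform. Let $\delta_i$ be the total variation distance between the laws of the leaf $\tau$ given $c_i=1$ and given $c_i=0$. Both laws are at distance $\delta_i/2$ from their average, so Pinsker's inequality gives $I(c_i;\tau)\ge\delta_i^2/2$. By (2),
$$\frac1B\sum_i\delta_i\le\sqrt{2(m+1)/B}=\frac14.$$

Now take any distribution over unsatisfiable formulas. Draw $\phi_1,\dots,\phi_B$ from it independently, and draw $i$ uniformly. The resulting context is independent of $z=\phi_i$, and $\mathbf E\,\mathrm{dist}(z)\le1/4$. By the minimax theorem, a single mixture of contexts has $\mathrm{dist}(z)\le1/4$ for every unsatisfiable $z$.

Apply Lemma 2.2 to this mixture with $\zeta=1/4$. We obtain a nondeterministic circuit of size $2^{O(\theta s)}=2^{o(\ell)}$ that recognizes the unsatisfiable formulas. This contradicts Assumption 1.2. □

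## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 4.1

*Proof of Lemma 4.1.* Let $U_i=(\tau,y_{<i})$. Given $y$, the variables $z_1,\dots,z_L,\tau$ are independent, and the law of $z_i$ depends only on $y_i$. The chain rule and data processing therefore give
$$I(z;\tau)=\sum_iI(z_i;\tau,z_{<i})\le\sum_iI(z_i;U_i),\qquad I(y;\tau)=\sum_iI(y_i;U_i).$$
We have $\Pr[y_i=1]=q\le1/2$, and the indicators of $z_i=1$ and $y_i=1$ have covariance $\alpha(1-\alpha)\beta$. Since $z_i$ is independent of $U_i$ given $y_i$,
$$\Pr[z_i=1\mid U_i]-\alpha=\frac{\alpha(1-\alpha)\beta}{q(1-q)}\big(\Pr[y_i=1\mid U_i]-q\big).$$
Bounding KL divergence by $\chi^2$ divergence for $z_i$, and applying Pinsker's inequality for $y_i$, we get
$$I(z_i;U_i)\le\frac{\mathbf E(\Pr[z_i=1\mid U_i]-\alpha)^2}{\alpha(1-\alpha)}\le\frac{\alpha(1-\alpha)\beta^2}{2q^2(1-q)^2}I(y_i;U_i)\le\frac{2\alpha\beta^2}{q^2}I(y_i;U_i).$$
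Sum over $i$ and use $\mathbf E_z\mathrm{TV}(P_{\tau\mid z},P_\tau)\le\sqrt{I(z;\tau)/2}$. □

### C.2 Proof of Theorem 1.5

*Proof of Theorem 1.5.* We may assume that $C$ is an integer. Let $m=\lfloor d^{1-\delta}/\epsilon^2\rfloor$.

If $\epsilon>d^{-\delta/3}$, then $m=o(d)$. Use the standard basis as the pool, with uniformly random labels. Here $\mathrm{opt}=0$, and a tree of depth $m$ has an output with error at most $1/4$ with probability at most $2^me^{-d/8}=o(1)$. From now on, assume $\epsilon\le d^{-\delta/3}$.

**The pool.** Let $L=d^{4C+2}$. Take the code of Assumption 1.4 with $\kappa=\delta/(40C+20)$, so that its dimension is $D\le d^{\delta/10}$. Write its codewords as sign vectors $((-1)^{w\cdot x_i})_{i\le L}$, where $x_i,w\in\{0,1\}^D$. Call a word *close* if it is within distance $L/4$ of the code.

The pool has $B=\lfloor d/(D+1)\rfloor$ blocks. Each block consists of the $L$ points $(x_i,1)$, placed in its own group of $D+1$ coordinates. A single halfspace can therefore act as any chosen halfspace on each block. Write $\langle\cdot,\cdot\rangle_j$ for the inner product on block $j$, divided by $L$.

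Put $\sigma=1/(2D+4)$. Let $\beta$ be a power of $1/2$ in $[16\epsilon/\sigma,32\epsilon/\sigma)$. Then $\beta=o(1)$ and $\epsilon\le\beta\sigma/16$. Suppose that some learner on this pool asks at most $m$ queries of size $(nd)^C$.

**Close words affect the answers.** Fix close words $z_1,\dots,z_B$. Each has correlation at least $1/2$ with a codeword. By Fact 3.3, some halfspace $h$ has $\langle h,z_j\rangle_j\ge\sigma$ for every $j$. Draw uniform bits $c_1,\dots,c_B\in\{0,1\}$. Then draw independent labels, so that the label vector $f_j$ of block $j$ has mean $c_j\beta z_j$.

Let $\mathcal G$ be the event that $\sum_jc_j\ge B/3$ and that
$$|\langle g,f\rangle_j-c_j\beta\langle g,z_j\rangle_j|\le\epsilon/2$$
for every $j$ and every $g$ that is either $h$ or an output of the learner's tree. We have $m\le d^{2C+1}$ and $\epsilon^2L\ge d^{2C+2}$. So by Hoeffding's inequality, $\mathcal G$ fails with probability at most
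$$e^{-B/18}+2B(2^m+1)e^{-\epsilon^2L/8}=o(\sigma).$$

Call block $j$ *flagged* if $\langle\hat f,f\rangle_j\ge\beta\sigma/16$. On $\mathcal G$, no block with $c_j=0$ is flagged, and $\langle\hat f,f\rangle_j\le2\beta$ for every $j$. If the learner also succeeds, comparison with $h$ gives
$$\frac1B\sum_j\langle\hat f,f\rangle_j\ge\frac{\beta\sigma}3-\frac\epsilon2-2\epsilon\ge\frac{\beta\sigma}8.$$
In that case at least a $\sigma/32$ fraction of the blocks are flagged. For a uniform $j$, it follows that
$$\Pr[j\text{ flagged}\mid c_j=1]-\Pr[j\text{ flagged}\mid c_j=0]\ge\Big(\frac43-o(1)\Big)\frac\sigma{32}\ge\frac\sigma{32}.\tag{7}$$

**Experiments.** Define an experiment for each choice of a tree, an index $j$, and bits $c_i$ and close words $z_i$ for all $i\ne j$. Extend the tree by a query asking whether block $j$ is flagged. On input $z\in\{\pm1\}^L$, generate the labels with $z_j=z$ and $c_j=1$. The reference distribution is the law of the leaf when $c_j=0$. These experiments have size $\mathrm{poly}(d)$.

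Let the *cost* of an experiment be the mean of $\mathrm{dist}(z)$ over uniform $z$. When $z$ is uniform, $f_j$ is uniform and the leaf has exactly the reference distribution. Lemma 4.1 with $\alpha=q=1/2$ therefore bounds the cost by
$$\beta\sqrt{2(I(f_j;\tau)+1)}.$$
Here $\tau$ is the leaf of the original tree when $c_j=0$, and the added $1$ accounts for the extra query.

Fix the tree, all the bits and all the words. The blocks are then independent, so (2) gives $\sum_jI(f_j;\tau)\le m$. For uniform $j$ and uniform bits, the mean of $I(f_j;\tau)$ given $c_j=0$ is thus at most $2m/B$. By Jensen's inequality, the mean cost is at most $u:=\beta\sqrt{4m/B+2}$. Moreover,
$$\frac{u^2}{\sigma^2}=O\Big(\frac{\epsilon^2m/B+\epsilon^2}{\sigma^4}\Big)=O\big(d^{0.4\delta}(d^{-0.9\delta}+d^{-2\delta/3})\big)=o(1).$$

**The certificate.** The mixtures of experiments with mean cost at most $u$ form a compact convex set. Take any distribution over close words, and draw $z_1,\dots,z_B$ from it independently. Draw the tree from the learner, and draw $j$ and the bits uniformly. The resulting experiment is independent of $z_j$, its law belongs to this set, and $\mathbf E\,\mathrm{dist}(z_j)\ge\sigma/32$ by (7).

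By the minimax theorem, one mixture in the set has $\mathrm{dist}(z)\ge\sigma/32$ for every close word $z$. By Markov's inequality, at least half of all words have $\mathrm{dist}(z)\le2u\le\sigma/64$. Lemma 2.2 with $\zeta=\sigma/64$ gives a nondeterministic circuit of size $\mathrm{poly}(L)$ that accepts these words and rejects all close words. For large $d$, this contradicts Assumption 1.4. □

## D Proof of Theorem 1.6

*Proof of Theorem 1.6.* Put $\beta=1-2\eta$ and $\alpha=2\epsilon/\beta\le1/2$. Let $m=\lfloor\eta^2/(32\beta\epsilon)\rfloor-1$. We may assume $m\ge0$, and we must show that $m$ queries do not suffice. Note that $m+1\le1/(512\epsilon^2)\le n$.

Let $\mu$ be the product distribution on $\{\pm1\}^n$ in which each coordinate is $+1$ with probability $\alpha$. Enlarge $\mathcal Q$ by the $2^n$ queries "is $\mathrm{err}(g)\le\eta+\epsilon$?", one for each labeling $g$.

**The class.** Let $\tau$ be a sequence of at most $m+1$ queries from the enlarged set, together with answers. Let $P_z(\tau)$ be the probability that $z$, corrupted by RCN, gives these answers. A *test* is a set of the form $\{z:P_z(\tau)\ge p\}$. Each $\tau$ gives at most $2^n+1$ tests as $p$ varies, so there are $2^{O(bn)}$ tests in all.

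Draw $O(bn)$ independent samples from $\mu$. By Hoeffding's inequality and a union bound, with positive probability the frequency of every test among them is within $1/5$ of its $\mu$-measure. Fix such a list, and let $\mathcal H$ consist of its members.

**The lower bound.** Suppose that a learner for $\mathcal H$ asks at most $m$ queries. Extend each of its trees by the query "is $\mathrm{err}(\hat f)\le\eta+\epsilon$?". Let the reference distribution $Q$ of a tree be the law of its leaf when $z\sim\mu$ is corrupted by RCN. Let $\mathrm{dist}(z)$ be the mean of $\mathrm{TV}(P_z,Q)$ over the learner's trees. Identity (1) applies, since it uses no bound on sizes.

When $z\sim\mu$, the noisy labels are independent, and each is $+1$ with probability $q=\eta+2\epsilon\le1/2$. Any fixed output then errs on each example with probability at least $q$. So the final answer is yes with probability at most $2^me^{-2\epsilon^2n}\le1/6$. When $z\in\mathcal H$, it is yes with probability at least $2/3$. Hence $\mathrm{dist}(z)\ge1/2$ for every $z\in\mathcal H$. On the other hand, Lemma 4.1 gives
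$$\mathbf E_{z\sim\mu}\,\mathrm{dist}(z)\le\frac\beta\eta\sqrt{\alpha(m+1)}=\frac{\sqrt{2\beta\epsilon(m+1)}}\eta\le\frac14.$$
The random test in (1) therefore has expected $\mu$-measure at least $3/4$, and expected frequency at most $1/2$ in the list. For some test the two differ by at least $1/4$, which contradicts the choice of the list. □
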